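# Demand Routing and Slotting on Ring Networks Within a Factor of 5/4 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Demand Routing and Slotting Problem, each demand on a ring must be sent entirely in one direction, and each of its units must keep one time slot along its route. The aim is to use as few slots as possible. Carpenter, Cosares and Saniee gave 2-approximation algorithms for this problem. For every fixed ε > 0, we give a deterministic polynomial-time (5/4 + ε)-approximation algorithm. It allows arbitrary integer demands, written in binary, and needs no assumption on the size of the optimum. When all demands have unit size, the ratio improves to 7/6 + ε.

## 1. Introduction

The cost of a SONET ring grows with the number of time slots it carries. Two operating rules make this number hard to minimize: a unit of traffic may not change slots along its route, and a demand may not be divided between the two directions. Carpenter, Cosares and Saniee [CCS97] formulated the resulting Demand Routing and Slotting Problem (DRSP). They proved that every "parallel" routing can be slotted within twice the optimal fractional link load, which gives several 2-approximation algorithms. They also showed that no better factor is possible against that lower bound.

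The later improvements known to us concern unit demands, where DRSP is the problem of routing and wavelength assignment on a ring [RU94]. Kumar [Kum98] obtained the randomized ratio 3/2 + 1/(2e) + o(1) ≈ 1.68 when the optimum is large compared with the logarithm of the number of nodes. Cheng [Che04] obtained ratios that are below 2 but tend to 2 as the ring grows. If the routes are prescribed, the problem is circular arc coloring. This has a 3/2-approximation [Kar80] and, for large optima, a randomized (1 + 1/e + o(1))-approximation [Kum98]. For arbitrary demands we know of no published constant ratio below 2.

We prove the ratio 5/4 + ε for arbitrary demands and 7/6 + ε for unit demands. The first result does not follow by cutting demands into units, because forbidding splitting can raise the optimum by a factor of 3/2 (Observation 1).

Section 2 constructs a nearly optimal solution with a simple structure. Section 3 gives a slotting algorithm based on local search. Section 4 gives the routing algorithm. Among demands whose direction is in doubt, it forms nearly as many two-arc slots as the structured solution, while limiting the damage to the other slots.

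Several tools are borrowed. These are the uncrossing of parallel demands [SSW98], bitwise rounding [LSV86], bounded exchanges for set packing [HS89], quadratic smoothing [Nes05], computation trees from message passing [BSS08], shifted grids [HM85, Aro98], and linear programs over local distributions [SA90].

## 2. Notation and Problem Formulation

### 2.1. Notation

There are $m$ demands on a ring. Demand $i$ has two distinct end nodes and consists of $d_i$ *units*. A routed unit is an *arc*, and a *slot* is a set of edge-disjoint arcs. A solution gives each demand one direction and partitions all the arcs into slots. We write $k$ for the optimal number of slots. Solutions are output as lists of slots with multiplicities.

An arc *passes* a node if that node is interior to it. We assume that $1/\varepsilon\ge4$ is an integer. "Bounded" means bounded by a function of $\varepsilon$, and $a^+=\max(a,0)$ for a number $a$.

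**Observation 1:** Forbidding splitting can raise the optimum by a factor of 3/2.

On a ring with nodes $1,\dots,6$, take unit demands $\{1,2\}$ and $\{4,5\}$, and a demand $\{3,6\}$ of size two. Two slots suffice if the last demand is split. Otherwise its route overlaps both routes of one of the unit demands, so three slots are needed.

### 2.2. Two Reductions

**Lemma 1:** At the cost of a factor $1+\varepsilon$, we may assume that the number of units is polynomial in $m$ and that $k$ exceeds any prescribed function of $\varepsilon$.

**Proof:** Let $g=\lfloor\varepsilon\max_i d_i/m\rfloor$. If $g>1$, replace each $d_i$ by $\lceil d_i/g\rceil$. In either case all demands are now $O(m/\varepsilon)$.

Under an optimal routing, the amounts $d_i/g$ have a fractional cover by slots of total weight $k/g$. A basic optimal cover uses at most $m$ distinct slots. Rounding it up shows that the new optimum is at most $k/g+m$. Repeating each slot $g$ times converts a solution back, and $gm\le\varepsilon k$.

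If the optimum is bounded, enumerate the at most $k$ demands that use one fixed edge. This determines the routing. For fixed $k$, a $k$-coloring of circular arcs can be found in polynomial time whenever one exists [GJMP80]. ■

### 2.3. A Structured Solution

For a nonempty node set $P$, a *$P$-gap* is a component of the ring with $P$ deleted. A *$P$-cell* is a $P$-gap or a single node of $P$.

We use two node sets $Q\subseteq P$. A demand is *minor* if both its ends lie in one $Q$-gap, and *major* otherwise. Both routes of a major demand contain a node of $Q$. Hence there are at most $2|Q|k$ major units, and no major arc passes every node of $Q$.

The *type* of a major demand is the pair of $P$-cells containing its ends. In a given solution, a type is *mixed* if both its cells are gaps and its demands use both directions. Units of a mixed type are also called mixed. We call a slot

- *open* if some node of $Q$ is passed by none of its arcs;
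- *long* if at least 13 of its arcs pass nodes of $Q$;
- *tight* if it has at least two arcs, each passes a node of $Q$, and together they pass every node of $P$.

In a tight slot, each arc starts in the $P$-gap where the previous arc ends.

**Lemma 2:** There are nonempty sets $Q\subseteq P$ of bounded size and a solution $B$ with $(1+O(\varepsilon))k$ slots such that:

1. each $P$-gap contains at most $\varepsilon k/|Q|$ ends of major units;
2. each minor demand is routed inside its $Q$-gap;
3. every slot is open, long or tight;
4. every slot has at most three mixed units, a long slot has at most two, and a tight slot with three or more arcs has at most one.

**Proof:** *Choosing the nodes.* Fix an optimal solution and let $P_0$ be a single node. Given $P_j$, put $\delta_j=\varepsilon^2/|P_j|^3$. At most $2|P_j|k$ arcs contain a node of $P_j$. Add at most $4|P_j|/\delta_j$ nodes to obtain $P_{j+1}$, so that each $P_{j+1}$-gap contains at most $\delta_jk$ ends of these arcs.

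The *rank* of a slot at level $j$ is 13 if it leaves some node of $P_j$ unpassed. Otherwise it is the number of its arcs that pass nodes of $P_j$, capped at 13. Ranks do not decrease with $j$. So for some even $j<24/\varepsilon$, all but $\varepsilon k$ slots have the same rank at levels $j$ and $j+2$. Call these slots *stable*.

Set $Q=P_{j+1}$, $P=P_{j+2}$ and $\delta=\delta_{j+1}$. Each $P$-gap contains at most $\delta k$ ends of major units, which gives (1).

*Minor demands.* Reverse every minor demand that is routed outside its $Q$-gap. Each gap has at most $\delta_jk$ such units, so they fit into $\varepsilon k$ new open slots. The slots they leave become open.

*Uncrossing.* Consider the major demands with both ends in $P$-gaps. Each has size at most $\delta k$. For $Q$-gaps $I,J$, let *class* $(I,J)$ consist of those routed clockwise from $I$ to $J$. Put $\gamma=\varepsilon/|Q|^2$.

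Suppose that classes $(I,J)$ and $(I',J')$ each have at least $\gamma k$ units, and that $I,J',I',J$ are distinct and in clockwise order. From each class choose whole demands totalling between $\gamma k$ and $(\gamma+\delta)k$ units, and reverse them. A reversed arc from either class lies strictly inside every original arc of the other class. The chosen units can therefore trade slots in pairs, and the affected slots become open. Give each of the at most $\delta k$ surplus units a new slot.

The total number of times that arcs pass nodes of $Q$ is initially at most $|Q|k$. This step lowers it by at least $4\gamma k-|Q|\delta k\ge\gamma k$. Repeating the step as long as possible thus creates at most $(|Q|/\gamma)\delta k=\varepsilon k$ slots.

Next, for each pair $\{I,J\}$ having a class with fewer than $\gamma k$ units, reverse one such class and give each of its units a new slot. This creates at most $\varepsilon k$ slots. Call $\{I,J\}$ *two-way* if both its classes are still nonempty. Any two two-way pairs now share a gap or interleave around the ring. The routing is final, and every mixed unit belongs to a two-way pair. All slots changed or created so far are open.

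*Classifying the slots.* A slot that is not open can be split into two open slots by separating an arc that passes a node of $Q$. Do this to the remaining unstable slots. A stable slot of rank 13 is open or long.

Consider an unchanged stable slot of rank $r\le12$. It has $r$ arcs that together pass all of $P$, and each of them passes a node of $P_j$. We have $r\ge2$, because of the treatment of minor demands. Every other arc of the slot lies inside a $P$-gap containing an end of one of these $r$ arcs. Thus at most $\delta k$ such slots have extra arcs in any one gap. Move all the extra arcs, gap by gap, into $\lceil\delta k\rceil$ new open slots. The slots they leave are tight, and (3) holds.

*Counting mixed units.* The ends of edge-disjoint arcs cannot interleave, so any two mixed arcs in a slot have ends in a common $Q$-gap. At most two major arcs of a slot end in any one $Q$-gap. Hence a slot has at most three mixed arcs. If it has three, they form a closed chain that passes all of $Q$, and the slot is not long.

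For $c\in P_j$, cut the ring at $c$. Call a $Q$-gap *special for $c$* if it forms two-way pairs with gaps on both its left and its right. Two special gaps would give two disjoint two-way pairs that do not interleave. So each $c$ has at most one special gap.

Suppose one of our tight slots has at least three arcs, two of them mixed. These two are consecutive. Their common gap is special for any $c\in P_j$ passed by a third arc. There are therefore at most $|P_j|\delta_jk\le\varepsilon k$ such slots. Splitting each into two open slots gives (4). ■

The algorithm tries all values of $k$ and all sets $Q\subseteq P$ of bounded size, and keeps the best solution found. We analyze the correct choice. Minor demands are always routed inside their gaps. Put $\eta=\varepsilon/|Q|$, so that an error of $O(\eta)$ per major unit totals $O(\varepsilon k)$.

## 3. The Slotting Problem

### 3.1. Open Slots and Prices

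The *core* of a major arc is obtained by deleting the edges inside its two end $P$-cells. It depends only on the arc's type and direction, and it passes the same nodes of $P$ as the arc. A minor arc is its own core.

A *price system* $\pi$ assigns a nonnegative price to each directed type and each minor unit. We require that every family of edge-disjoint cores that leaves some node of $Q$ unpassed has total price at most 1. In particular, each price is at most 1. A major arc has the price of its directed type.

Price systems have a linear description of polynomial size. For each $q\in Q$, take potentials that increase weakly from 0 to 1 along the ring cut at $q$. Then bound the price of each core not passing $q$ by the potential difference between its ends.

For a set $V$ of major arcs, let $\bar\pi(V)$ be the total price of $V$ and all minor units. Let $R(V)=\max_\pi\bar\pi(V)$.

**Lemma 3:** The arcs of $V$ and the minor arcs can be placed in $R(V)+O(\varepsilon k)$ slots in polynomial time.

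**Proof:** By linear programming duality, their cores have a fractional cover of weight $R(V)$ by families of the kind above. Assign each family to a node $q\in Q$ that it leaves unpassed, and let $k_q$ be the weight assigned to $q$. This distributes each arc fractionally among nodes it does not pass. By Lemma 2(1), the full arcs assigned to $q$ put load at most $k_q+\varepsilon k/|Q|$ on any edge. So linear programming finds a fractional assignment whose maximum loads sum to at most $R(V)+\varepsilon k$.

To round it, first make all fractions multiples of $2^{-\ell}$, where $2^\ell$ is at least the number of arcs. This changes each load by at most 1. Then, for $i=\ell,\dots,1$, pair up the fractions of each arc that are odd multiples of $2^{-i}$.

The arcs for which $q$ is paired with $q'$ are intervals on the ring cut at $q$. By total unimodularity, they can be two-colored so that the color counts on each edge differ by at most 1. Move $2^{-i}$ from $q$ to $q'$ for one color, and from $q'$ to $q$ for the other. Round $i$ changes each load by at most $|Q|2^{-i}$.

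At the end, the arcs assigned to each $q$ form an interval family. It can be slotted with as many slots as its maximum load. The total rounding loss is at most $|Q|(|Q|+1)\le\varepsilon k$. ■

For a slot $C$, define
$$w(C)=\pi(C)-1,\qquad w'(C)=w(C)-\tfrac16 .$$
Deleting an arc $u$ that passes a node of $Q$ makes $C$ open. So if $C$ has $r\ge2$ such arcs, then
$$w(C)\le\pi(u)\ \text{ for each of them},\qquad w(C)\le\frac1{r-1}.\tag{1}$$
The second inequality follows by summing the first.

### 3.2. Local Search

A *group* is a set of at least two edge-disjoint major arcs, each passing a node of $Q$. A *packing* is a family of groups with no unit in common.

**Lemma 4:** Given a set $U$ of routed major units, we can find in polynomial time a price system $\pi$ and a slotting of $U$ and the minor arcs with the following property. For every packing $\mathcal O$ in $U$, the number of slots is at most
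$$\bar\pi(U)-\sum_{C\in\mathcal O}w'(C)^++O(\varepsilon k).$$

**Proof:** *The algorithm.* Let $D$ be the number of directed types, which is bounded, and let $\kappa=\varepsilon k/(D+1)$. Define
$$\tilde R(V)=\max_\pi\left(\bar\pi(V)-\kappa\|\pi\|^2\right),$$
where the Euclidean norm is taken over the prices of directed types. Then $R-\varepsilon k\le\tilde R\le R$. This is a convex quadratic program, so it is solvable in polynomial time [KTK79]. Suppose $\pi$ attains the maximum and the type counts of $V$ change by a vector $\Delta$. By strong concavity in the type prices, $\tilde R$ increases by at most $\pi\cdot\Delta+\|\Delta\|^2/(4\kappa)$.

Maintain a packing $\mathcal M$ of groups of size at most six, initially empty. Let $V$ be the set of units of $U$ that it does not cover. A *move* removes at most $S=6^{2/\eta+1}$ groups and adds at most $S$. Make moves as long as one lowers $\frac76|\mathcal M|+\tilde R(V)$ by at least $\eta/(2S)$. This takes polynomial time.

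Let $\pi$ attain the final $\tilde R(V)$. Since $k$ is large, $\|\Delta\|^2/(4\kappa)\le\eta/(2S)$ for every move. Thus every move satisfies
$$w'(\text{added groups})-w'(\text{removed groups})\le\eta/S.\tag{2}$$

Give each group of $\mathcal M$ a slot and apply Lemma 3 to $V$. The number of slots is at most
$$|\mathcal M|+\bar\pi(V)+O(\varepsilon k)=\bar\pi(U)-\sum_{A\in\mathcal M}w(A)+O(\varepsilon k).$$
Discard the groups of $\mathcal O$ with $w'\le0$. By (1), the others have size at most six. It remains to prove
$$\sum_{C\in\mathcal O}w'(C)\le\sum_{A\in\mathcal M}w(A)+O(\eta|U|).\tag{3}$$

*Gains from chains of exchanges.* Call a unit $u$ *shared* if it lies in both a group $A(u)\in\mathcal M$ and a group $C(u)\in\mathcal O$. By (2), groups of $\mathcal O$ with no shared unit contribute at most $\eta|U|$ to (3), so we discard them too. Set $g_0=0$. For shared $u$, define
$$g_{t+1}(u)=\Big(w'(C(u))-\sum_{\substack{v\in C(u)\setminus u\\ v\text{ shared}}}\Big[w'(A(v))-\sum_{u'\in A(v)\setminus v}g_t(u')\Big]\Big)^+ .$$
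For other units let $g_t(u)=0$. By induction, $g_t$ is nondecreasing in $t$. We claim that
$$\sum_{u\in A}g_t(u)\le w'(A)+\eta\qquad(A\in\mathcal M,\ t\le1/\eta).\tag{4}$$

Expand the positive terms $g$ recursively. This gives a tree rooted at $A$ with at most $S$ vertices. Its vertices are labeled alternately by groups of $\mathcal M$ and $\mathcal O$, and its edges by shared units. The quantity $\sum_{u\in A}g_t(u)-w'(A)$ equals the total $w'$ of the $\mathcal O$-vertices minus that of the $\mathcal M$-vertices.

An $\mathcal O$-vertex has exactly one edge for each of its shared units. An $\mathcal M$-vertex has at most one edge for each unit. So $A(v)$ occurs at least as often as $C(v)$, for every shared $v$. For each $l\ge1$, the groups occurring at least $l$ times therefore form a legal move. Summing (2) over these at most $S$ moves proves (4).

By (4), $g_t\le2$ for $t\le1/\eta$. We can thus fix $t<1/\eta$ with $\sum_u(g_{t+1}(u)-g_t(u))\le2\eta|U|$. Put
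$$s(A)=\Big(w'(A)-\sum_{u\in A}g_t(u)\Big)^+,\qquad \rho(C)=w'(C)-\sum_{u\in C}g_{t+1}(u).$$
Suppose $C$ has $d$ shared units, and let $s_1\ge\dots\ge s_d$ be their values $s(A(u))$. Each bracket in the recursion is at most $g_t(v)+s(A(v))$. Applying the recursion at the first shared unit gives
$$\rho(C)\le s_2+\dots+s_d.\tag{5}$$

*Paying for the remainders.* Let $A\in\mathcal M$ have size $r$, and write $s=s(A)$. By (1), $s\le1/3$ if $r\ge3$. For $u\in A$, put $\alpha(u)=\pi(u)-\frac16-g_t(u)$ and
$$\beta(u)=\begin{cases}(s+\frac16)/r,&r\le3,\\[2pt] \alpha(u)^+/3+s/6,&r\ge4.\end{cases}$$
By (1) and (4), $\alpha(u)\ge-\eta$ and $\alpha(u)^+\ge s$. Also $\sum_{u\in A}\alpha(u)\le s+(7-r)/6$. For $r\ge4$, the sum of $\beta$ over $A$ is therefore at most $s+\frac16+(r-4)(\frac s6-\frac1{18})+2\eta$. So for every $r$,
$$\sum_{u\in A}\beta(u)\le s+\tfrac16+2\eta,\qquad \beta(u)\ge s/2.\tag{6}$$

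We show that $\rho=\rho(C)$ is at most the sum of $\beta$ over the shared units of $C$. We may assume $\rho>0$. For $d\le2$, the claim follows from (5) and (6).

For $d\ge3$, (1) gives $\rho\le1/3$ and $\rho\le\alpha(u)$ for each shared $u\in C$. Both cases of the definition of $\beta$ then give
$$\beta(u)\ge\tfrac13\min(s(A(u)),\rho)+\tfrac16\rho.$$
By (5), the minima sum to at least $\rho$, and to at least $3\rho/2$ when $d=3$. The claim follows for $d=3$ and for $d\ge4$.

Summing the claim over $\mathcal O$ and using (6), we get
$$\sum_{C\in\mathcal O}w'(C)\le\sum_{A\in\mathcal M}\Big(\sum_{u\in A}g_t(u)+s(A)+\tfrac16\Big)+O(\eta|U|).$$
By (4), each term on the right is at most $w(A)+\eta$. This proves (3). ■

## 4. The Routing Problem

We route each type separately. Fix a type with cells $I,J$ and total demand $W$. Demand $i$ has ends $x_i\in I$ and $y_i\in J$, and each cell is ordered clockwise. Call the clockwise route from $I$ to $J$ *forward* and the other route *backward*. A forward unit of $i$ and a backward unit of $j$ are edge-disjoint exactly when
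$$x_j\le x_i\quad\text{and}\quad y_i\le y_j.\tag{7}$$

A *plan* gives each demand one direction and matches some forward units to backward units satisfying (7). Let $z_i^{f}$ and $z_i^{b}$ be the numbers of unpaired forward and backward units of $i$. At least one of them is zero. A *test* is a linear function of $z=(z^f,z^b)$ with coefficients in $[0,1]$.

### 4.1. Plans With Prescribed Test Values

**Lemma 5:** Fix an integer $h$ and $\tau>0$. Suppose we are given tests $L_1,\dots,L_h$ and numbers $c_1,\dots,c_h$, and that some plan satisfies $|L_l(z)-c_l|\le\tau W$ for all $l$. Then a plan with $|L_l(z)-c_l|\le2\tau W$ for all $l$ can be found in deterministic polynomial time.

**Proof:** Call the assumed plan the *witness*. Let $N\ge3$ be a sufficiently large constant integer, and put $H=N^3$ and $\Gamma=H^H$. In this proof, constants in $O(\cdot)$ may depend on $h$ but not on $N$.

Route every demand smaller than $W/(Nm)$ forward, leave it unpaired, and set it aside. Making the same change in the witness alters each test by at most $2W/N$.

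*A tree of blocks.* Lay out the other demands in $[0,W]$ as consecutive intervals of lengths $d_i$, in nondecreasing order of $x_i$. Let $\xi_i$ be the midpoint of interval $i$. A *link* is an ordered pair $e=(i,j)$ of distinct demands satisfying (7). Its *span* is $s_e=|\xi_i-\xi_j|\ge(d_i+d_j)/2$.

Choose $a\in\{0,\dots,H-1\}$, put $\lambda_\ell=WH^a\Gamma^{1-\ell}$, and choose $b\in[0,\lambda_1)$. The root *block* is $[-b,\lambda_0-b)$. Repeatedly divide each block into $\Gamma$ equal children, until the length falls below $W/(Nm)$. The tree has depth $O(\log m)$ and polynomial size.

The *home* of $i$ is the smallest block that contains $\xi_i$ and has length at least $d_i$. A block is home to at most $\Gamma$ demands. The demands whose homes lie within a block of length $\lambda$ have total size at most $2\lambda$.

A link $e=(i,j)$ is *good* if some block $v_e$, of length $\lambda$, contains $\xi_i$ and $\xi_j$ and satisfies
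$$H\lambda/\Gamma\le s_e\le\lambda/H.$$
In that case $v_e$ is unique and contains the homes of $i$ and $j$.

Take $a$ and $b$ uniformly at random. The probability that some $\lambda_\ell$ lies in $(s_e/H,Hs_e)$ is at most $2/H$. The last level with $\lambda_\ell\ge Hs_e$ separates $\xi_i$ from $\xi_j$ with probability at most $1/H$. If neither event occurs, $e$ is good. So for some $a,b$, all but $3W/H$ pairs of the witness use good links. Only the leaves containing the points $\xi_i$ matter, so there are polynomially many choices. We try them all.

*A linear program.* A *label* for $i$ consists of a direction and an intended number of paired units
$$o_i\in\{\lfloor gd_i/N\rfloor:g=0,\dots,N\}.$$
The labels determine a vector $z$, with $d_i-o_i$ unpaired units in the chosen direction. The *state* of a block lists the labels of all demands whose home is that block or one of its ancestors. Each block has polynomially many states. At most $H\Gamma$ demands have homes longer than $W/H$, and we fix their labels by enumeration.

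We seek a random labeling generated from the root downward. The state of each block is drawn conditionally on its parent's state, independently for different children. We also seek an *offer* $f_{ei}\ge0$ for each good link $e$ and each of its two demands $i$. This offer is a function of the state of the home of $i$. We require:

- (a) $\sum_ef_{ei}\le o_i$, and $f_{ei}=0$ unless $i$ has the direction that $e$ needs;
- (b) for $e=(i,j)$, the offers $f_{ei}$ and $f_{ej}$ have equal expectations given any state of $v_e$;
- (c) $\mathbb E\sum_i(o_i-\sum_ef_{ei})\le3W/N$, and $|\mathbb EL_l(z)-c_l|\le\tau W+3W/N$ for all $l$.

Take as variables the probabilities of the states and the products of these probabilities with the offers. Conditions (a)–(c), together with consistency between parents and children, then form a linear program of polynomial size. For the right enumerated choices it is feasible. Indeed, use the witness deterministically, with its paired counts rounded up to allowed values and its pairs on good links as the offers.

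Take any feasible solution. The maximal blocks of length at most $W/H$ are labeled independently, and each holds demand at most $2W/H$. Hence
$$\operatorname{Var}L_l(z)\le2W^2/H.\tag{8}$$

*Matching the offers.* Condition (b) balances a link only in expectation, so we pool the offers of different links. Let $\phi_e(x)$ equal $3/s_e$ on the middle third of the interval between $\xi_i$ and $\xi_j$, and zero elsewhere. Its integral is 1.

Treat the links with $\xi_j<\xi_i$ and those with $\xi_j>\xi_i$ separately. If $e=(i,j)$ and $e'=(i',j')$ are of the same kind and $\phi_e(x),\phi_{e'}(x)>0$, then $x_{j'}\le x_i$. For the first kind this holds because $\xi_{j'}<x<\xi_i$. For the second kind, all four demands have the same end in $I$. So the forward offer of $e$ can be matched to the backward offer of $e'$ whenever $y_i\le y_{i'}$, since $y_{i'}\le y_{j'}$.

Fix one kind and a point $x\in[0,W]$. Summing over good links of that kind, define
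$$F(y)=\sum_{e=(i,j):\,y_i\ge y}\phi_e(x)f_{ei},\qquad G(y)=\sum_{e=(i,j):\,y_i\ge y}\phi_e(x)f_{ej}.$$
Match these weighted offers greedily in decreasing order of $y_i$. This leaves forward mass at most $\max_y|F-G|$, and so total mass at most $3\max_y|F-G|$.

Condition on the state of the leaf containing $x$. This fixes the states of all blocks containing $x$. If $\phi_e(x)>0$, then $v_e$ contains $x$. Since $s_e/3$ exceeds the length of a child of $v_e$, neither $\xi_i$ nor $\xi_j$ lies in the child containing $x$. By (b), $F$ and $G$ therefore have the same conditional mean $\mu(y)$. Put $\mu_0=\max_y\mu(y)$.

The subtrees hanging off the path to $x$ are conditionally independent. Consider one whose top block has length $\lambda'$. The demands with homes in it offer at most $2\lambda'$ in total. Each of their links with $\phi_e(x)>0$ has $v_e$ equal to the parent of the top block, so $\phi_e(x)\le3/(H\lambda')$. The subtree thus contributes between 0 and $6/H$ to each of $F(y)$ and $G(y)$. All other contributions are fixed by the conditioning. Both conditional variances are therefore at most $6\mu_0/H$.

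Divide $[0,\mu_0]$ into $N$ equal ranges. For each range, select the first and last $y$ whose value $\mu(y)$ lies in it. Let $Y$ be the sum of $(F-\mu)^2+(G-\mu)^2$ over the selected points. Its conditional mean is $O(N\mu_0/H)=O(\mu_0/N^2)$. As $F$, $G$ and $\mu$ are monotone,
$$\max_y|F-G|\le\frac{2\mu_0}N+2\sqrt Y\le\frac{2\mu_0+1}N+NY.\tag{9}$$
Since $\int_0^W\mathbb E\mu_0\,dx\le W$, the integral of the right side has expectation $O(W/N)$.

Integrating the matchings over $x$ gives a fractional pairing that uses at most $o_i$ units of each $i$. By integrality of bipartite flows, a maximum integral pairing with these capacities is at least as large. Let $Z_0$ be $\sum_i(o_i-\sum_ef_{ei})$ plus three times the integrals of the right side of (9), for both kinds of link. The integral pairing leaves at most $Z_0$ of the capacity $\sum_io_i$ unused, and $\mathbb EZ_0=O(W/N)$.

*Removing the randomness.* By (8), the nonnegative variable
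$$Z=Z_0+\frac NW\sum_l\big(L_l(z)-\mathbb EL_l(z)\big)^2$$
has expectation $O(W/N)$. The integrands above are piecewise constant, with polynomially many pieces. After expanding the squares, $Z$ is a sum of polynomially many terms, each determined by the states of at most three blocks. Its conditional expectations can thus be computed in polynomial time.

Fix the states from the root downward without increasing the conditional expectation. This gives labels with $Z=O(W/N)$. Their maximum pairing is a plan whose tests are within $\tau W+O(W/N)$ of the targets. For large $N$, this is at most $2\tau W$. ■

### 4.2. A Short List of Plans

We cannot identify the plan that $B$ uses. We can, however, list a few plans so that one of them misses only a limited part of it. Write $|u|=\sum_iu_i$.

**Lemma 6:** A list of boundedly many plans with the following property can be computed in polynomial time. For every plan $\hat z$, some listed plan $z$ satisfies, for both $\sigma\in\{f,b\}$,
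$$\big||z^\sigma|-|\hat z^\sigma|\big|\le\eta W,\qquad \sum_i(\hat z_i^\sigma-z_i^\sigma)^+\le\left(\tfrac14+\eta\right)W.$$

**Proof:** Put $\langle u,v\rangle=\sum_iu_iv_i/d_i$ and $T=1+1/\eta$. Construct $2T$ plans in sequence. Each is to agree with $\hat z$, to within $\eta W/4$, on the following tests for both $\sigma$: the total $|z^\sigma|$, and the product $\langle\tilde z^\sigma,z^\sigma\rangle$ for every earlier plan $\tilde z$.

To do this without knowing $\hat z$, apply Lemma 5 with $\tau=\eta/8$ to every choice of targets from the multiples of $\tau W$ in $[0,W]$. The tree of choices has bounded size, and we list all plans found in it. One branch has the required agreement.

Suppose every plan on that branch violates the second inequality. Then $T$ of them violate it for the same $\sigma$. Let $u^1,\dots,u^T$ be their vectors $z^\sigma$, in order, and let $t=|\hat z^\sigma|$. For $p,q\in[0,d]$ we have $(p-q)^+\le p-pq/d$. Therefore
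$$t-\langle u^r,\hat z^\sigma\rangle>(\tfrac14+\eta)W .$$
The tests now give $t-\langle u^r,u^s\rangle>(\frac14+\eta)W-\eta W/4$ for $r\ne s$. Also $t-\langle u^r,u^r\rangle\ge t-|u^r|\ge-\eta W/4$. Averaging over $r$ and $s$, the mean $u$ of the $T$ vectors satisfies
$$t-\langle u,u\rangle\ge(1-\tfrac1T)(\tfrac14+\eta)W-\tfrac{\eta W}4>\tfrac W4+\tfrac{\eta W}4 .$$
But $t-|u|\le\eta W/4$, and $|u|-\langle u,u\rangle=\sum_iu_i(1-u_i/d_i)\le W/4$. This is a contradiction. ■

### 4.3. Combining Routing and Slotting

A listed plan may break tight slots of $B$ in both directions. The next lemma shows that the two losses cannot both be large.

**Lemma 7:** Let $C$ and $C'$ be tight slots with at least three arcs each. Suppose they contain oppositely directed arcs of one type. Then $w(C)+w(C')\le2/3$ for every price system.

**Proof:** Delete these two arcs. The remaining cores of $C$ and of $C'$ lie on opposite sides of the type's two gaps, so they are all edge-disjoint. Choose two of them from $C$ and one from $C'$. These three leave a node of $Q$ unpassed, namely one passed by another remaining core of $C'$. Their total price is thus at most 1, and (1) gives $2w(C)+w(C')\le1$. Add the symmetric inequality. ■

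We can now prove the main result.

**Theorem 1:** For every fixed $\varepsilon>0$, DRSP with arbitrary positive integer demands has a deterministic polynomial-time $(5/4+\varepsilon)$-approximation algorithm.

**Proof:** For each type, compute the list of Lemma 6 and add the two plans that send all its demands in one direction. Try every combination of one plan per type. There are boundedly many. Give each matched pair its own slot, and apply Lemma 4 to the set $U$ of unpaired major arcs. Return the best solution. No demand is split, and the running time is polynomial.

The solution $B$ defines a plan $\hat z$ for each type, whose pairs are the tight slots with two arcs. Call these *pair slots*, and let $p$ be their number. Consider the following combination. For an unmixed type whose cells are both gaps, take $\hat z$ itself, which is one of the two added plans. For every other type, take the plan supplied by Lemma 6.

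This combination has at most $p+O(\varepsilon k)$ pairs. Prices are at most 1 and depend only on directed types, so
$$\bar\pi(U)\le\sum_{C\in B\text{ not a pair slot}}\pi(C)+O(\varepsilon k).$$

For each demand $i$ and direction $\sigma$, identify $\min(z_i^\sigma,\hat z_i^\sigma)$ of the unpaired arcs of $B$ with identical arcs of $U$. Let $\mathcal O$ consist of the tight slots of $B$ that have at least three arcs, all of them identified. This is a packing in $U$. Call the other tight slots with at least three arcs *lost*. Each lost slot contains an unidentified unit, and that unit is mixed.

Fix a mixed type of total demand $W$. For each direction $\sigma$, let $a_\sigma$ be the largest $w'(C)^+$ among lost slots containing an arc of this type and direction, or zero if there are none. By (1), $a_\sigma\le1/3$. If both values are positive, Lemma 7 gives $a_f+a_b\le1/3$. So $a_f+a_b\le1/3$ in every case.

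By Lemma 6, at most $(\frac14+\eta)W$ units in each direction are unidentified. The slots lost through this type therefore have total $(w')^+$ at most $(\frac14+\eta)W/3$. Let $\nu(C)$ be the number of mixed units in $C$. Summing over mixed types gives
$$\sum_{C\text{ lost}}w'(C)^+\le\frac1{12}\sum_{C\in B}\nu(C)+O(\varepsilon k).$$

Now apply Lemma 4 with $\mathcal O$, and note that $\pi(C)-w'(C)^+\le7/6$. The number of slots used is at most
$$\sum_{C\in B}\Big(c(C)+\frac{\nu(C)}{12}\Big)+O(\varepsilon k),$$
where (1) and Lemma 2(4) give the following values.

| Slot $C$ | $c(C)$ | $\nu(C)$ at most |
|---|---|---|
| pair slot | 1 | 2 |
| open | 1 | 3 |
| long, and neither open nor tight | 13/12 | 2 |
| tight, with at least three arcs | 7/6 | 1 |

Every row has $c(C)+\nu(C)/12\le5/4$. Since $B$ has $(1+O(\varepsilon))k$ slots, the algorithm uses at most $(5/4+O(\varepsilon))k$. Rescaling $\varepsilon$ completes the proof. ■

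For unit demands, the local search can choose the directions itself.

**Theorem 2:** For every fixed $\varepsilon>0$, DRSP with unit demands has a deterministic polynomial-time $(7/6+\varepsilon)$-approximation algorithm.

**Proof:** Allow only price systems that give the two directions of each type the same price. Lemma 3 then holds for a set $V$ of unrouted major demands. Indeed, duality gives a fractional cover in which the two cores of each type are together covered as often as the type occurs in $V$. Divide the demands between the two directions accordingly, rounding down. At most one demand per type is left over, and it gets its own slot.

In Lemma 4, let $U$ be the set of all major demands, and let each group specify the routes of its members. The price of a demand does not depend on its route, so (1) and the proof of that lemma are unchanged. Take $\mathcal O$ to be all tight slots of $B$, including the pair slots. Each open slot of $B$ contributes at most 1 to the bound, each long slot at most $13/12$, and each tight slot at most $7/6$. ■

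## 5. Concluding Remarks

Our guarantees are relative to the optimal number of slots. They are therefore consistent with the tight factor of 2 against the fractional link load in [CCS97]. By Observation 1, Theorem 1 would also fail if measured against the optimum with split demands.

The exponent of the running time grows very rapidly with $1/\varepsilon$, so these algorithms do not replace the fast heuristics used in network planning. We do not know whether either ratio is best possible, or whether arbitrary demands are harder to approximate than unit demands.
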